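\documentclass[10pt,reqno]{amsart}
\usepackage{mathptmx}
\usepackage{amssymb}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\lpr}{\underline{P}}
\newcommand{\upr}{\overline{P}}
\newcommand{\alpr}{\underline{Q}}
\newcommand{\rexl}{\underline{R}}
\newcommand{\gambles}{\mathcal{L}}
\newcommand{\classes}{\mathcal{C}}
\newcommand{\states}{\mathcal{X}}
\newcommand{\observs}{\mathcal{O}}
\newcommand{\attribs}{\mathcal{A}}

\begin{document}
\title{A short proof of the conservative updating rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  The conservative updating rule of de Cooman and Zaffalon says how to revise
  beliefs about a class variable when some attributes are missing for unknown
  reasons: take the smallest conditional lower prevision over all completions
  of the observation. Most of the work in deriving it goes into showing that a
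  certain joint model is coherent. We prove the rule in its original
  generality, this part included, from the definitions alone. We arrange the
  conditional lower previsions of a gamble in a table, with a row for each
  attribute vector and a column for each observation. Ignorance about the
  missing data mechanism then amounts to taking row minima, and the rule to
  taking column minima. One lemma about these minima yields both the coherence
  and a lower bound for the posterior, and one entry of the table yields the
  matching upper bound. We need no marginal extension theorem, no reduction
  theorem, and no sets of linear previsions. The argument also shows that the
  rule is jointly coherent with all the assessments it is derived from.
\end{abstract}

\keywords{Conservative updating, missing data, coherent lower previsions,
  joint coherence, regular extension.}
\maketitle

\section{Introduction}
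Imagine a machine that is faulty with probability $0.2$ when its warning light
is off ($X=0$), and with probability $0.7$ when the light is on ($X=1$). Both
states of the light have positive probability. You consult the log book, whose
entry $O$ either gives the state of the light or is missing ($O=\ast$), and
you have no idea why entries go missing. Up to what rate $\mu$ should you bet
on a fault, if the bet is to be called off unless $O=\ast$? Your expected
gains, for each possible combination of $X$ and $O$, are as follows:
\begin{equation*}
\begin{array}{c|ccc}
      & O=0 & O=1 & O=\ast\\ \hline
  X=0 & 0   &     & 0.2-\mu\\
  X=1 &     & 0   & 0.7-\mu
\end{array}
\end{equation*}
As you do not know how the column gets chosen, you can only count on the
smallest entry in each row. But each row contains a zero, so you can never
count on a gain in one row to make up for a loss in the other. You should
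therefore stop at $\mu=0.2$, beyond which the last column has a negative
entry.
\par
That updating must take account of how an observation came about was pointed
out by Shafer \cite{shafer1985}, and later stressed by Gr\"unwald and Halpern
\cite{gruenwald2003}. De Cooman and Zaffalon \cite{cooman2004} used Walley's
theory of coherent lower previsions \cite{walley1991} to treat the case where
this mechanism is unknown. Their main result, the \emph{conservative updating
rule} \cite[Theorem~5]{cooman2004}, is the general form of what we have just
seen: the posterior lower prevision is the minimum of the conditional lower
previsions over all ways of filling in the missing values.
\par
Their derivation has two parts. The first identifies the most conservative
joint model that is coherent with the assessments. It extends Walley's
Marginal Extension Theorem to three variables, by means of four lemmas and
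Walley's Reduction Theorem \cite[Appendix~A]{cooman2004}. The second part
conditions this joint on the observation. Both parts have since been taken
further. Miranda and de Cooman \cite{miranda2007} proved a marginal extension
theorem for any finite number of nested partitions, and de Cooman and Hermans
\cite{cooman2008} obtained one for event trees, using sets of desirable
gambles. Antonucci and Zaffalon \cite{antonucci2006} translated conservative
updating in Bayesian networks into ordinary updating in credal networks.
Zaffalon and Miranda \cite{zaffalon2009} derived a more general rule, for
mechanisms that are only partly unknown, and devoted a technical appendix to
its coherence.
\par
Our purpose is to show that a table like the one above takes care of both
parts at once. After recalling the definitions in Section~\ref{sec:basics} and
the model in Section~\ref{sec:model}, we write down the joint and the
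posterior together in Section~\ref{sec:proof}, in terms of row and column
minima. We then rank the conditioning events in such a way that coherence can
be checked with a single inequality. Section~\ref{sec:proof} ends with a
comparison with the original proof, where we also say which steps are borrowed
from it. Section~\ref{sec:conclusions} concludes.

\section{Basic notions about lower previsions}
\label{sec:basics}
The definitions in this section are Walley's, and we refer to
\cite{walley1991} for their behavioural motivation. Let $\Omega$ be a finite
set. A \emph{gamble} is a real function on $\Omega$, and $\gambles(\Omega)$ is
the set of all gambles. We write $I_A$ for the indicator of an event
$A\subseteq\Omega$. When $\Omega$ is a product, a function of some of the
coordinates is also regarded as a gamble on $\Omega$.

\subsection{Coherence and separate coherence}
Let $A$ be a non-empty event, and let $\lpr(\cdot\vert A)$ be a real
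functional on a linear space of gambles that contains the constants. We call
it \emph{coherent given $A$} if for all $g$ and $h$ in its domain and all real
$\lambda\geq0$:
\begin{enumerate}[(P1)]
\item $\lpr(h\vert A)\geq\min_A h$;
\item $\lpr(g+h\vert A)\geq\lpr(g\vert A)+\lpr(h\vert A)$;
\item $\lpr(\lambda h\vert A)=\lambda\lpr(h\vert A)$.
\end{enumerate}
Applying (P2) and (P1) to $h=g+(h-g)$, we get
\begin{equation}
\label{eq:basic}
\lpr(g\vert A)-\lpr(h\vert A)\leq\max_A(g-h).
\end{equation}
Hence $\lpr(h\vert A)$ is monotone in $h$, depends only on the values of $h$
on $A$, and satisfies $\lpr(h-\mu\vert A)=\lpr(h\vert A)-\mu$ for real $\mu$.
Also, $\lpr(0\vert A)=0$ by (P3). We shall use these facts freely.
\par
For $A=\Omega$ we write $\lpr(h)$, and speak of a \emph{coherent lower
prevision}. The \emph{upper probability} of an event $B$ is then
$\upr(B)=-\lpr(-I_B)$. For a variable $Y$, a \emph{separately coherent}
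conditional lower prevision $\lpr(\cdot\vert Y)$ consists of functionals
$\lpr(\cdot\vert y)$ on a common domain, each of them coherent given its
\emph{conditioning event} $\{Y=y\}$.\footnote{In \cite{cooman2004}, the
  requirement is that $\lpr(\cdot\vert y)$ should be a coherent lower
  prevision with $\lpr(I_A\vert y)=1$, where $A=\{Y=y\}$. This is equivalent:
  it gives (P1) because $h\geq\min_Ah+M(I_A-1)$ for large enough $M$, and the
  converse follows from Eq.~\eqref{eq:basic}.} By $\lpr(h\vert Y)$ we mean the
gamble that equals $\lpr(h\vert y)$ on $\{Y=y\}$.

\subsection{Joint coherence}
\label{sec:joint}
The net gain from buying $h$ at the price $\lpr(h\vert A)$, in a transaction
that is called off unless $A$ occurs, is
\begin{equation*}
G(h\vert A)=I_A[h-\lpr(h\vert A)].
\end{equation*}
Consider separately coherent $\lpr(\cdot\vert Y_1)$, \dots,
$\lpr(\cdot\vert Y_m)$, where an unconditional lower prevision counts as
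conditional on a constant variable. Choose a gamble $h_k$ in the domain of
each $\lpr(\cdot\vert Y_k)$. Also choose a conditioning event $A_0$ of one of
them, and a gamble $h_0$ in the corresponding domain. Call $A_0$
\emph{active}, and likewise every event $\{Y_k=y\}$ on which $h_k$ is not
identically zero. The $\lpr(\cdot\vert Y_k)$ are \emph{jointly coherent}
\cite[Section~7.1.4(b)]{walley1991} if for all such choices the gamble
\begin{equation}
\label{eq:joint-coherence}
\sum_{k=1}^m[h_k-\lpr(h_k\vert Y_k)]-G(h_0\vert A_0)
\end{equation}
is non-negative at some point of some active event. This is Walley's strong
notion of coherence, the one used in \cite[Appendix~A]{cooman2004}.
\par
Observe that $h_k-\lpr(h_k\vert Y_k)=\sum_yG(h_k\vert\{Y_k=y\})$, and that the
terms for inactive events vanish. The gamble~\eqref{eq:joint-coherence} can
therefore be written as $g_1+\dots+g_\ell-g_0$, where $\ell\geq0$ and each
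$g_j$ has the form $G(h\vert A)$ with $A$ active.

\subsection{Regular extension}
\label{sec:regular}
Let $\lpr$ be a coherent lower prevision on $\gambles(\Omega)$, and let $A$ be
an event with $\upr(A)>0$. The \emph{regular extension} $\rexl(h\vert A)$ is
the greatest real $\mu$ for which
\begin{equation*}
\lpr(I_A[h-\mu])\geq0;
\end{equation*}
see \cite[Appendix~J]{walley1991} and \cite[Section~2.8]{cooman2004}. We shall
not need its definition for $\upr(A)=0$.

\section{Classification with missing data}
\label{sec:model}
We now describe the model of \cite[Section~4]{cooman2004}. An object has a
class $C$ in $\classes$, and a vector $X$ of $n\geq1$ attributes in
$\states=\attribs_1\times\dots\times\attribs_n$. All these sets are finite and
non-empty. What we get to see is a vector $O$ in
$\observs=\prod_{k=1}^n(\attribs_k\cup\{\ast\})$, where the new symbol $\ast$
marks a missing value. The observations that $x=(a_1,\dots,a_n)$ can produce
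make up the set
\begin{equation*}
\Gamma(x)=\{a_1,\ast\}\times\dots\times\{a_n,\ast\},
\end{equation*}
and the \emph{completions} of an observation $o$ make up the non-empty set
\begin{equation*}
\{o\}^*=\{x\in\states\colon o\in\Gamma(x)\}.
\end{equation*}
We also let $\{o\}_*=\{x\in\states\colon\Gamma(x)=\{o\}\}$, and
$\Omega=\classes\times\states\times\observs$.
\par
Prior knowledge is given by a coherent lower prevision $\lpr_0$ on
$\gambles(\states)$ and, for each $x$, a coherent lower prevision
$\lpr_0(\cdot\vert x)$ on $\gambles(\classes)$. None of these need be precise.
Ignorance about the missing data mechanism is expressed by the conditional
lower prevision $\lpr(\cdot\vert X)$ with
\begin{equation}
\label{eq:vacuous}
\lpr(g\vert x)=\min_{o\in\Gamma(x)}g(x,o)
\quad\text{for $g\in\gambles(\states\times\observs)$}.
\end{equation}
Finally, there is a separately coherent $\lpr(\cdot\vert X,O)$ on
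$\gambles(\Omega)$. The \emph{irrelevance assumption} says that the
observation tells us nothing about the class once the attributes are known:
\begin{equation}
\label{eq:mdi}
\lpr(f\vert x,o)=\lpr_0(f\vert x)
\quad\text{for $f\in\gambles(\classes)$, $x\in\states$ and $o\in\Gamma(x)$}.
\tag{MDI}
\end{equation}
For $o\notin\Gamma(x)$, nothing beyond separate coherence is assumed about
$\lpr(\cdot\vert x,o)$.

\section{Deriving the rule from a table}
\label{sec:proof}

\subsection*{Row and column minima}
The \emph{table} of a gamble $h$ on $\Omega$ has a row for each $x\in\states$
and a column for each $o\in\observs$. It has the entry $\lpr(h\vert x,o)$ in
position $(x,o)$ if $o\in\Gamma(x)$, and is left blank there otherwise. Since
$\Gamma(x)$ has $2^n$ elements, \emph{every row has at least two entries}. We
define
\begin{equation}
\label{eq:minima}
\lpr(h\vert x)=\min_{o\in\Gamma(x)}\lpr(h\vert x,o),\qquad
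\lpr(h\vert o)=\min_{x\in\{o\}^*}\lpr(h\vert x,o),\qquad
\lpr(h)=\lpr_0(\lpr(h\vert X)).
\end{equation}
The entries of the table of a gamble on $\states\times\observs$ are just its
values. So the row minima extend the assessment~\eqref{eq:vacuous} to all
gambles, $\lpr(h\vert X)=\lpr(\lpr(h\vert X,O)\vert X)$, and $\lpr$ has
\emph{marginal} $\lpr_0$, i.e., it coincides with $\lpr_0$ on
$\gambles(\states)$. The column minimum $\lpr(h\vert o)$ is, for now, only a
candidate for the posterior.
\par
Properties (P1)--(P3) pass to minima and, because $\lpr_0$ is monotone, to the
composition with $\lpr_0$. We thus have a functional $\lpr(\cdot\vert A)$ on
$\gambles(\Omega)$, coherent given $A$, for four kinds of events $A$. We rank
them as follows:\footnote{In degenerate cases, events of different kinds may
  be equal as sets. We then still treat them as distinct.}
\begin{equation*}
\begin{array}{c|cccc}
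  \text{event} & \Omega & \text{row }\{X=x\} & \text{column }\{O=o\}
  & \text{cell }\{X=x,O=o\}\\ \hline
  \text{rank} & 0 & 1 & 2 & 3
\end{array}
\end{equation*}

\begin{lemma}
\label{lem:rank}
If the rank of $B$ is at most that of $A$, then $\lpr(G(h\vert A)\vert B)=0$
for all gambles $h$ on $\Omega$.
\end{lemma}

\begin{proof}
  Let $g=G(h\vert A)$. If the ranks are equal, then either $B=A$ and
  $g=h-\lpr(h\vert B)$ on $B$, or $B$ is disjoint from $A$ and $g=0$ on $B$.
  Either way, $\lpr(g\vert B)=0$.
  \par
  In particular, if $A$ is a cell, the table of $g$ is zero, and so are its
  row and column minima. If $A$ is the column $o$, the table of $g$ has the
  entries $\lpr(h\vert x,o)-\lpr(h\vert o)\geq0$ in that column and zeros
  elsewhere. Every row has an entry outside that column, so the row minima are
  again zero. We have now shown that $\lpr(g\vert X)=0$ whenever $A$ has
  positive rank, and then also $\lpr(g)=\lpr_0(0)=0$.
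\end{proof}

\subsection*{The conservative updating rule}
We are ready for de Cooman and Zaffalon's theorem. Its statement below
includes the existence and the form of the joint model, which they obtain from
their Appendix~A.

\begin{theorem}[Conservative updating rule]
\label{theo:cur}
In the model of Section~\ref{sec:model},
\begin{equation*}
\lpr(h)=\lpr_0(\lpr(\lpr(h\vert X,O)\vert X))
\end{equation*}
is the smallest coherent lower prevision on $\gambles(\Omega)$ with marginal
$\lpr_0$ that is jointly coherent with the assessments $\lpr(\cdot\vert X)$
and $\lpr(\cdot\vert X,O)$. For any $o\in\observs$, the set $\{o\}_*$ is
empty. If~\eqref{eq:mdi} holds and $\upr_0(\{x\})>0$ for all $x\in\{o\}^*$,
then the regular extension of $\lpr$ satisfies
\begin{equation}
\label{eq:cur}
\rexl(f\vert o)=\min_{x\in\{o\}^*}\lpr_0(f\vert x)
\quad\text{for all $f\in\gambles(\classes)$}.
\tag{CUR}
\end{equation}
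\end{theorem}

\begin{proof}
  This $\lpr$ is the one in Eq.~\eqref{eq:minima}, so it is coherent and has
  marginal $\lpr_0$. No $\Gamma(x)$ is a singleton, so $\{o\}_*=\emptyset$.
  \par
  We first show that $\lpr$, $\lpr(\cdot\vert X)$, $\lpr(\cdot\vert O)$ and
  $\lpr(\cdot\vert X,O)$ are jointly coherent. Write the
  gamble~\eqref{eq:joint-coherence} as $g_1+\dots+g_\ell-g_0$, as in
  Section~\ref{sec:joint}, and let $B$ be an active event of least rank.
  Lemma~\ref{lem:rank} gives $\lpr(g_j\vert B)=0$ for all $j$, whence, by
  Eq.~\eqref{eq:basic} and (P2),
  \begin{equation}
  \label{eq:one-line}
  \max_B(g_1+\dots+g_\ell-g_0)
  \geq\lpr(g_1+\dots+g_\ell\vert B)-\lpr(g_0\vert B)\geq0,
  \end{equation}
  as required. Dropping $\lpr(\cdot\vert O)$ and restricting
  $\lpr(\cdot\vert X)$ to its original domain only leaves fewer choices to
  check.
  \par
  Next, let $\alpr$ be any coherent lower prevision on $\gambles(\Omega)$ with
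  marginal $\lpr_0$ that is jointly coherent with the two assessments. For a
  gamble $h$, let $t=\lpr(h\vert X,O)$ and $r=\lpr(t\vert X)$, so
  $\alpr(r)=\lpr_0(r)=\lpr(h)$. Then
  \begin{equation*}
  [h-t]+[t-r]+[r-\alpr(r)]-[h-\alpr(h)]=\alpr(h)-\lpr(h).
  \end{equation*}
  The left-hand side has the form~\eqref{eq:joint-coherence}, so it is
  non-negative somewhere. Hence $\alpr(h)\geq\lpr(h)$.
  \par
  Finally, let $\lambda=\lpr(f\vert o)$ be the smallest entry in column $o$ of
  the table of $f$, and let $x_0\in\{o\}^*$ be a row where it occurs.
  Lemma~\ref{lem:rank} with $B=\Omega$ tells us that
  $\lpr(I_{\{O=o\}}[f-\lambda])=0$. For $\mu>\lambda$, the table of
  $I_{\{O=o\}}[f-\mu]$ has a zero in every row, and the entry $\lambda-\mu$ in
  row $x_0$. Its row minima are therefore bounded above by
  $(\lambda-\mu)I_{\{x_0\}}$, whence
  \begin{equation}
  \label{eq:one-entry}
  \lpr(I_{\{O=o\}}[f-\mu])\leq(\lambda-\mu)\upr_0(\{x_0\})<0.
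  \end{equation}
  The special case $f=0$, $\mu=1$ shows that $\upr(\{O=o\})>0$. So the
  definition in Section~\ref{sec:regular} applies, and gives
  $\rexl(f\vert o)=\lambda$. By~\eqref{eq:mdi}, this is~\eqref{eq:cur}.
\end{proof}

\subsection*{Some comments on the proof}
Several ingredients come from \cite{cooman2004}. The formula for $\lpr$ and
the telescoping sum that proves its minimality are taken from Appendix~A
there, and the row minima of $I_{\{O=o\}}[f-\mu]$ are also computed in the
original proof. Inequality~\eqref{eq:one-line}, with $B=\Omega$ and without
the columns, is how that appendix proves \emph{weak} coherence, where the
maximum is taken over all of $\Omega$.
\par
What makes the original proof long is that joint coherence asks for a point
inside an active event, about which the unconditional $\lpr$ may say nothing.
For this it calls on the Reduction Theorem \cite[Theorem~7.1.5]{walley1991},
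and on a separate argument in four cases for the two conditional assessments.
Choosing $B$ of least rank makes both unnecessary. This choice is close in
spirit to backwards recursion in event trees \cite{cooman2008}, and to the use
of zero layers for precise conditional probabilities \cite{coletti2002}. Our
events do not form a tree, however, because rows and columns cross. Ranking
the columns between the rows and the cells is what lets the same lemma supply
the lower bound on the posterior. For the upper bound,
Eq.~\eqref{eq:one-entry} replaces both the separate calculation of
$\upr(\{O=o\})$ and the case analysis that the original proof imports from
\cite[Theorem~4]{cooman2004}.
\par
We have also proved somewhat more than we stated.
Inequality~\eqref{eq:one-line} shows that the right-hand side
of~\eqref{eq:cur}, taken as a posterior for all observations simultaneously,
is jointly coherent with the joint and the assessments. This kind of
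consistency is mentioned in passing in \cite{cooman2004}, and is established
by Zaffalon and Miranda \cite[Appendix~B]{zaffalon2009} for their more general
rule. Here it takes no extra step and no positivity assumption. Positivity
only serves to identify the column minimum with the regular extension, and for
that it is needed in a single minimising row $x_0$. It cannot be dropped
altogether: if the warning light in the Introduction is on with probability
one, the first row carries no weight, and regular extension gives $0.7$
instead of $0.2$.

\section{Conclusions}
\label{sec:conclusions}
Conservative updating is the vacuous model for the missing data mechanism with
the roles of rows and columns exchanged. Apart from the assumption on the
prior, the exchange rests on one feature of missing data: every attribute
vector can be reported in more than one way. Our proof uses nothing else about
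$\Gamma$, so it applies unchanged to any finite model of incomplete
observations that has this feature, once the observations without completions
are removed. When some row has a single entry, a gain in that row can offset a
loss in another, and the posterior may exceed the column minimum. This is what
happens in the Monty Hall puzzle, as analysed in \cite[Section~3]{cooman2004}.

\end{document}
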